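# A Short Convergence Proof for a Safeguarded Trust-Region Algorithm for the Finite Minimax Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Wang and Wang proposed a nonmonotone trust-region algorithm for finite minimax problems and asserted that all its accumulation points are KKT points. We show that this theorem is false as stated, even in one variable with BFGS updates. After adding one inequality to the acceptance test, we give a short proof of the full conclusion, assuming only continuously differentiable functions, a compact level set and bounded, possibly indefinite, model matrices. The added test is unnecessary when the matrices are also uniformly positive definite and the model parameter is small. The superlinear convergence criteria of the original paper are proved without its Lipschitz assumption.

*Mathematics subject classification:* 90C47, 65K05.

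*Key words:* Minimax optimization, Trust-region methods, Nonmonotone strategy, Global convergence, Counterexample.

## 1. Introduction

Consider the finite minimax problem

$$(P):\quad \min_{x\in\mathbf R^n}\phi(x),\qquad \phi(x)=\max_{1\le i\le m}f_i(x),$$

with continuously differentiable $f_i:\mathbf R^n\to\mathbf R$. Monotone trust-region methods for classes of problems containing (P) were analyzed by Fletcher [2], Yuan [3], Dennis, Li and Tapia [4], and Burke and Engle [5]. Grippo, Lampariello and Lucidi [6] introduced the nonmonotone strategy for line searches, and it was carried over to smooth trust-region methods in [7, 8]. Wang, Wang and Wang [1] combined the two approaches in an algorithm for (P) that needs one quadratic program per iteration. Their main result, Theorem 4.1 of [1], asserts that every accumulation point of an infinite run is a KKT point.

That theorem cannot be proved at full strength, because it is false. Example 5.1 below satisfies all its hypotheses and has an accumulation point that is not a KKT point. We prove the following results in its place, the first two for a compact level set and bounded model matrices $B_k$.

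First, the full conclusion holds once a sufficient decrease test is added to the algorithm (Theorem 4.1). The test needs no further function evaluations, and $B_k$ may still be indefinite. The linear independence assumption and the second derivatives required in [1] are not used.

Second, suppose that the algorithm is left unchanged and its model parameter $\gamma$ is small. Then all accumulation points are KKT points if the $B_k$ are uniformly positive definite, and at least one is if they are positive semidefinite (Corollary 4.1).

Third, the superlinear convergence criteria of [1, Theorems 4.2 and 4.3] hold with or without the test, and without Lipschitz continuity of the Hessians (Theorem 4.2).

The proof of Theorem 4.1 rests on one local lemma. It avoids the three auxiliary quadratic programs of [1], and also the criticality measure and preliminary "lim inf" theorem of the usual trust-region analysis. Its ingredients are classical and are credited in Section 2.

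Section 3 states the algorithm, Section 4 contains the convergence proofs, Section 5 gives the counterexamples, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and

$$\phi_k=\phi(x_k),\qquad I_A(x)=\{i:f_i(x)=\phi(x)\},\qquad \mathcal L(x,\lambda)=\sum_{i=1}^m\lambda_if_i(x).$$

A point $x$ is a *KKT point* if $\nabla_x\mathcal L(x,\lambda)=0$ for some $\lambda\ge0$ supported on $I_A(x)$ with $\sum_i\lambda_i=1$. Equivalently, $0\in\operatorname{conv}\{\nabla f_i(x):i\in I_A(x)\}$.

## 2. Trust Region Methods

A trust-region method minimizes a model within a radius $\Delta_k$ and judges the resulting step by the ratio of actual to predicted reduction. For (P), the model is built on

$$\ell(x,d)=\max_i\{f_i(x)+\langle\nabla f_i(x),d\rangle\}-\phi(x).$$

This function is continuous, is convex in $d$, and vanishes at $d=0$. In the nonmonotone strategy, the actual reduction is measured from

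$$R_k=\max_{0\le j\le w(k)}\phi_{k-j}=\phi_{l(k)},\qquad k-w(k)\le l(k)\le k,$$

where the memory $w(k)$ is at most a fixed integer $\hat M$.

The analysis closest to ours concerns smooth functions; a detailed version is given by Ahookhosh and Ghaderi [9]. It has three stages. Convergence of the function values is obtained under the additional hypothesis $\|d_k\|\le c\|\nabla f(x_k)\|$. Then one proves $\liminf\|\nabla f(x_k)\|=0$, and finally $\lim\|\nabla f(x_k)\|=0$ by means of two interlaced subsequences.

Nothing in [1] plays the role of that additional hypothesis. We use instead a quadratic decrease test, familiar from nonmonotone proximal methods [10]. Our first stage is then the backward induction of [6]; see [11, Lemmas 3.2 and 3.7] for a recent general form. We merge the other two stages into one trapping argument, of the kind used for descent methods in [12]. It relies on the classical device of bounding path length by objective decrease [13, Section 6.4]. The lower bound on the model decrease is the standard convexity estimate, as in [3].

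## 3. The Algorithm

The subproblem of [1] is

$$\min_{d,z}\ m_k(d,z)=\tfrac12\langle d,B_kd\rangle+\tfrac\gamma2z^2+z\quad\text{s.t.}\quad \ell(x_k,d)\le z,\quad\|d\|_\infty\le\Delta_k. \tag{3.1}$$

**Algorithm 3.1** (Wang, Wang and Wang [1]).

*Step 0.* Choose $x_0$, $\varepsilon\ge0$, $\gamma\in(0,1]$, $0<\tau<\frac14$, $0<\tau_1<1<\tau_2$, $0<\Delta_0<\Delta_{\max}$ and an integer $\hat M\ge1$. Put $B_0=I$, $w(0)=0$ and $k=0$.

*Step 1.* Let $(\tilde d_k,z_k)$ be a global minimizer of (3.1), with multipliers $\tilde\lambda_k$ for the $m$ linear inequalities that make up $\ell(x_k,d)\le z$. Put

$$\theta_k=1+\gamma z_k,\qquad d_k=\tilde d_k/\theta_k,\qquad\lambda_k=\tilde\lambda_k/\theta_k.$$

Stop if $\|d_k\|\le\varepsilon$.

*Step 2.* Put $Ared_k=R_k-\phi(x_k+d_k)$, $Pred_k=-m_k(d_k,z_k)$ and $r_k=Ared_k/Pred_k$.

*Step 3.* If $r_k>\tau$, the iteration is *accepted* and $x_{k+1}=x_k+d_k$. Otherwise it is *rejected* and $x_{k+1}=x_k$.

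*Step 4.* If $r_k<\frac14$, put $\Delta_{k+1}=\tau_1\Delta_k$. If $r_k\ge\frac34$ and $\|d_k\|=\Delta_k$, put $\Delta_{k+1}=\min\{\tau_2\Delta_k,\Delta_{\max}\}$. Otherwise keep the radius.

*Step 5.* If $r_k\ge\frac14$, put $w(k+1)=\min\{w(k)+1,\hat M\}$ and update $B_k$ to a symmetric matrix $B_{k+1}$. Otherwise keep both. Increase $k$ by one and go to Step 1.

**Remark 3.1.** We have fixed three conventions, none of which affects the counterexamples. We set $r_k=0$ if $\theta_k=0$ or $Pred_k=0$, where the formulas of [1] are undefined. We require $\tau<\frac14$, so that every rejection reduces the radius; the experiments in [1] use $\tau=10^{-3}$. We also allow $\varepsilon=0$.

**Algorithm 3.2** (safeguarded version). Fix any $\sigma>0$ and run Algorithm 3.1 with one addition to Step 2:

$$\text{if }Ared_k<\sigma\|d_k\|^2,\text{ reset }r_k=0.$$

Since $\phi_k\le R_k$, every iteration of Algorithm 3.2, accepted or rejected, satisfies

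$$\phi_{k+1}\le R_k-\sigma\|x_{k+1}-x_k\|^2. \tag{3.2}$$

For both algorithms, minimizing over $z$ in (3.1) gives

$$z_k=\max\{\ell(x_k,\tilde d_k),-1/\gamma\},\qquad\text{hence}\qquad |z_k|\le\max_i\|\nabla f_i(x_k)\|_1\,\|\tilde d_k\|_\infty. \tag{3.3}$$

We write $q_k=-m_k(\tilde d_k,z_k)\ge0$ for the optimal model decrease. Because of the scaling in Step 1, it generally differs from $Pred_k$.

## 4. Convergence Analysis

### 4.1. Global convergence

The hypotheses of [1, Theorem 4.1] are $f_i\in C^2$ and the following.

**Assumption 1.** The set $L(x_0)=\{x:\phi(x)\le\phi(x_0)\}$ is compact.

**Assumption 2.** At every $x\in L(x_0)$, the family $(\nabla f_i(x),-1)$, $i\in I_A(x)$, is linearly independent.

**Assumption 3.** There is $M>0$ with $\|B_k\|\le M$ for all $k$.

Our proofs do not use Assumption 2. We list it because the counterexamples satisfy it.

**Lemma 4.1.** *Let Assumption 3 hold for a run of either algorithm, and suppose that $\bar x$ is not a KKT point. There are $\delta,c>0$ such that every nonterminal iteration with $\|x_k-\bar x\|\le\delta$ has the following properties.*

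(i) *$q_k\ge c\Delta_k$.*

(ii) *If $\|\tilde d_k\|\le\delta$, then $r_k\ge\frac14$ and*

$$\phi_k-\phi_{k+1}\ge c\,(\Delta_k+\|x_{k+1}-x_k\|). \tag{4.1}$$

*Proof.* Separating $0$ from the convex hull of the active gradients gives a vector $v$ with $\langle\nabla f_i(\bar x),v\rangle<0$ for all $i\in I_A(\bar x)$. After shortening $v$, we have $\|v\|\le1$ and $\ell(\bar x,v)<0$. Hence $\ell(x,v)\le-a$ for some $a>0$ and all $x$ in a closed ball $U$ about $\bar x$.

Let $x_k\in U$, and put $t=t_0\Delta_k/\Delta_{\max}$ with $t_0=\min\{1,\Delta_{\max},a/(M+\gamma a^2)\}$. By convexity, $(tv,-ta)$ is feasible for (3.1). Therefore

$$q_k\ge at-\tfrac12(M+\gamma a^2)t^2\ge\tfrac12at=\kappa\Delta_k,\qquad\kappa=\frac{at_0}{2\Delta_{\max}}. \tag{4.2}$$

Put $s=\|\tilde d_k\|$. The following estimates hold as $s\to0$, uniformly over all $k$ with $x_k\in U$. By (3.3), $z_k=O(s)$. Thus $z_k=\ell(x_k,\tilde d_k)$ for small $s$, and $d_k=\tilde d_k+O(s^2)$. Assumption 3 and uniform continuity of the gradients on compact sets now give

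$$q_k=-z_k+O(s^2),\qquad Pred_k=-z_k+O(s^2),\qquad\phi_k-\phi(x_k+d_k)=-z_k+o(s).$$

Since $s\le\sqrt n\,\Delta_k\le\sqrt n\,q_k/\kappa$, the three remainders and $\|d_k\|^2$ are all $o(q_k)$. For small $s$ it follows that

$$0<Pred_k\le2q_k,\qquad Ared_k\ge\phi_k-\phi(x_k+d_k)\ge\tfrac12q_k,$$

and that the reset in Algorithm 3.2 does not occur. So $r_k\ge\frac14$ and the step is accepted. Finally, $\|d_k\|\le2s$ gives $\Delta_k+\|d_k\|\le(1+2\sqrt n)q_k/\kappa$. Both claims follow with $c=\kappa/(2+4\sqrt n)$ and $\delta$ small. □

**Theorem 4.1.** *Let Assumptions 1 and 3 hold. Let $\{x_k\}$ be an infinite run of Algorithm 3.2, or an infinite run of Algorithm 3.1 that satisfies (3.2) for some $\sigma>0$. Then all accumulation points of $\{x_k\}$ are KKT points of (P).*

*Proof.* We first show that $\phi_k$ converges and $x_{k+1}-x_k\to0$. By (3.2) and $w(k+1)\le w(k)+1$,

$$R_{k+1}\le\max\{R_k,\phi_{k+1}\}=R_k.$$

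Hence the iterates lie in $L(x_0)$, and $R_k$ decreases to a finite limit $R$.

Along any sequence of indices $k\to\infty$ on which $\phi_{k+1}\to R$, inequality (3.2) gives $x_{k+1}-x_k\to0$. Uniform continuity of $\phi$ on $L(x_0)$ then gives $\phi_k\to R$ along the same indices. Starting from $\phi_{l(k)}=R_k$ and applying this $\hat M$ times, we obtain $\phi_{l(k)-j}\to R$ for $j=0,\dots,\hat M$. Every $k$ equals $l(k+\hat M)-j$ for one of these $j$. Thus $\phi_k\to R$, and (3.2) gives $x_{k+1}-x_k\to0$.

Let $S$ be the set of accepted iterations. By (3.3), $\theta_k$ is bounded, so $\tilde d_k=\theta_k(x_{k+1}-x_k)$ tends to zero along $S$.

Now suppose that an accumulation point $\bar x$ is not a KKT point, and take $\delta,c$ from Lemma 4.1. Choose $p$ with $\|x_p-\bar x\|\le\delta/2$, so large that $\phi_p-\phi_k\le c\delta/2$ for all $k\ge p$ and $\|\tilde d_k\|\le\delta$ for all $k\ge p$ in $S$. If $x_p,\dots,x_k$ lie within $\delta$ of $\bar x$, then summing (4.1) yields

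$$\sum_{j\in S,\ p\le j\le k}\big(\Delta_j+\|x_{j+1}-x_j\|\big)\le\frac{\phi_p-\phi_{k+1}}c\le\frac\delta2, \tag{4.3}$$

so $x_{k+1}$ also lies within $\delta$ of $\bar x$. By induction, Lemma 4.1 and (4.3) apply for all $k\ge p$.

By part (ii) of the lemma, the radius is now reduced only when $\sqrt n\,\Delta_k\ge\|\tilde d_k\|>\delta$. Hence $\inf_k\Delta_k>0$, and (4.3) shows that $S$ is finite. But then all late iterations are rejected and $\Delta_k\to0$, a contradiction. □

**Remark 4.1.** The theorem has content for $\varepsilon=0$, while for $\varepsilon>0$ the first part of its proof gives finite termination. Indeed, accepted steps are longer than $\varepsilon$, so an infinite run could have only finitely many. Then $\Delta_k\to0$, and $d_k\to0$ by (3.3), which triggers the stopping test.

We next give conditions on the data under which no safeguard is needed. Let

$$G=\max\{\|\nabla f_i(x)\|_1:x\in L(x_0),\ 1\le i\le m\}.$$

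**Corollary 4.1.** *Let Assumptions 1 and 3 hold for an infinite run of Algorithm 3.1. Suppose that $\gamma G\Delta_{\max}\le\frac13$ and that $B_k\succeq\beta I$ for all $k$, where $\beta\ge0$. Then at least one accumulation point is a KKT point. If $\beta>0$, all of them are.*

*Proof.* Let $x_k\in L(x_0)$, so that $\theta_k\ge\frac23$ by (3.3). Put $b=\langle\tilde d_k,B_k\tilde d_k\rangle\ge0$. The function $t\mapsto m_k(t\tilde d_k,tz_k)$ is minimized over $[0,1]$ at $t=1$, so $b+\theta_kz_k\le0$. Thus $z_k\le0$ and

$$Pred_k=\frac{1+\theta_k}2|z_k|-\frac b{2\theta_k^2}\ge\frac{1+\theta_k-\theta_k^{-1}}2|z_k|\ge\frac{|z_k|}{12}.$$

Moreover, $|z_k|\ge q_k$ and $|z_k|\ge b/\theta_k\ge\frac23\beta\|d_k\|^2$. An accepted step therefore satisfies

$$R_k-\phi_{k+1}\ge\tau\max\{q_k/12,\ \beta\|d_k\|^2/18\}. \tag{4.4}$$

By induction, the iterates stay in $L(x_0)$ and $R_k$ decreases to a limit $R$. If $\beta>0$, then (3.2) holds with $\sigma=\tau\beta/18$, and Theorem 4.1 applies.

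Let $\beta=0$, and suppose that no accumulation point is a KKT point. Finitely many of the open balls from Lemma 4.1 cover the compact set of accumulation points, and hence contain all late iterates. With the smallest of their constants, the lemma gives $\inf_k\Delta_k>0$, and $q_k\ge c\Delta_k$ for large $k$. So infinitely many steps are accepted, and by (4.4) all late ones satisfy $\phi_{k+1}\le R_k-\eta$ for a fixed $\eta>0$. Rejections leave $\phi$ unchanged, so $\limsup\phi_k\le R-\eta$. This contradicts $\phi_{l(k)}\to R$. □

### 4.2. Locally superlinear convergence

As in [1, (4.17)], convergence to $x^*$ is called *superlinear* if $\|x_k+d_k-x^*\|=o(\|x_k-x^*\|)$. Dividing the stationarity condition of (3.1) by $\theta_k$ gives

$$(B_k+U_k)d_k+\nabla_x\mathcal L(x_k,\lambda_k)=0, \tag{4.5}$$

where $U_k$ is the diagonal matrix of trust-region multipliers, written $u_kI$ in [1]. The next result contains Theorems 4.2 and 4.3 of [1]. As there, the argument is that of Dennis and Moré [14].

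**Theorem 4.2.** *Let $f_i\in C^2$, and let an infinite run of either algorithm converge to a KKT point $x^*$ with multiplier $\lambda^*$. Put $g(x)=\nabla_x\mathcal L(x,\lambda^*)$, and suppose that $H=\nabla_{xx}^2\mathcal L(x^*,\lambda^*)$ is nonsingular.*

(i) *The convergence is superlinear if and only if $g(x_k+d_k)=o(\|d_k\|)$.*

(ii) *If also $U_k\to0$ and $\sum_i(\lambda_{k,i}-\lambda_i^*)\nabla f_i(x_k)=o(\|d_k\|)$, it is superlinear if and only if $(B_k-H)d_k=o(\|d_k\|)$.*

*Proof.* First, $d_k\to0$. This is clear if only finitely many steps are rejected. Otherwise the radius is reduced infinitely often, while an enlargement leaves it at most $\tau_2\|x_{k+1}-x_k\|$, which tends to zero. Hence $\Delta_k\to0$, and $d_k\to0$ by (3.3).

Put $e_k=x_k+d_k-x^*$. Since $\big|\|d_k\|-\|x_k-x^*\|\big|\le\|e_k\|$, superlinear convergence is equivalent to $e_k=o(\|d_k\|)$. Part (i) now follows from $g(x_k+d_k)=He_k+o(\|e_k\|)$.

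Under the hypotheses of (ii), equation (4.5) gives $g(x_k)=-B_kd_k+o(\|d_k\|)$. By continuity of the Hessians,

$$g(x_k+d_k)=g(x_k)+Hd_k+o(\|d_k\|)=(H-B_k)d_k+o(\|d_k\|).$$

Thus (ii) follows from (i). □

## 5. Counterexamples

Both examples concern Algorithm 3.1 with $n=1$, $B_k>0$ and any $\varepsilon<1$. At each iterate a single function is active; let $g_k$ be its derivative there. If only its constraint $g_kd\le z$ is kept in (3.1), the resulting strictly convex problem has the solution

$$\tilde d_k=-\theta_kg_k/B_k,\qquad z_k=g_k\tilde d_k,\qquad\theta_k=(1+\gamma g_k^2/B_k)^{-1},$$

with multiplier $\theta_k$. Whenever this point satisfies the omitted constraints, it is the unique solution of (3.1). In that case $\lambda_k$ is the unit vector of the active index, and

$$d_k=-g_k/B_k,\qquad Pred_k=\tfrac12(\theta_k^2+\theta_k-1)\,|g_kd_k|. \tag{5.1}$$

**Example 5.1** (an accumulation point that is not a KKT point). Let $m=2$, $f_2(x)=x^2/2$, and

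$$f_1(x)=-4+\int_0^x\frac{(1-2u)(2-u)}{2-3u}\,du\quad(x\le0),\qquad f_1(x)=x^2-x+4\quad(x\ge1).$$

Then $f_1-f_2<-3$ on $(-\infty,0]$ and $f_1-f_2>3$ on $[1,\infty)$. Extend $f_1$ smoothly across $(0,1)$ so that $f_1-f_2$ has exactly one zero, which is simple. Assumption 2 then holds everywhere, and all level sets are compact because $\phi(x)\ge x^2/2$.

Take $x_0=\frac54$, $\Delta_0=2$, any $\gamma\in(0,\frac15]$ and any $\hat M\ge1$. Use the quasi-Newton update

$$B_{k+1}=\frac{\nabla_x\mathcal L(x_{k+1},\lambda_k)-\nabla_x\mathcal L(x_k,\lambda_k)}{x_{k+1}-x_k}.$$

In one variable this is both the undamped BFGS formula and the SR1 formula, and it is permitted by [1, Remark 3.1]. We claim that $\Delta_k=2$ throughout and that, with $t=2^{-j-2}$, the run is as follows.

| $k$ | $x_k$ | active | $g_k$ | $B_k$ | $d_k$ |
|---|---|---|---|---|---|
| $2j$ | $1+t$ | $f_1$ | $1+2t$ | $1$ | $-(1+2t)$ |
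| $2j+1$ | $-t$ | $f_2$ | $-t$ | $2t/(2+3t)$ | $1+3t/2$ |

We argue by induction. In both rows, $|\tilde d_k|\le|d_k|\le\frac32<\Delta_k$ and $|f_1'(x_k)-f_2'(x_k)|\le2$. The gap between the two function values exceeds $3$, so the omitted constraints hold and (5.1) applies. Since $g_k^2/B_k=|g_kd_k|\le\frac94$, we have $\frac23<\theta_k<1$ and

$$0<Pred_k<\tfrac12|g_kd_k|.$$

For $k=2j$, we get $Ared_k>3$ and $Pred_k<\frac98$. For $k=2j+1$, the memory includes $x_{2j}$, so

$$Ared_k\ge f_1(1+t)-f_1(1+t/2)\ge t/2,\qquad Pred_k<t.$$

In both cases $r_k>\frac12$. The step is accepted, the radius is unchanged, and the matrix is updated. The updates are

$$B_{2j+1}=\frac{f_1'(1+t)-f_1'(-t)}{1+2t}=1-\frac{2+t}{2+3t}=\frac{2t}{2+3t},$$

and $B_{2j+2}=1$ because $f_2'(x)=x$. This proves the claim.

Thus $0<B_k\le1$, and the algorithm never stops because $|d_k|>1$. All hypotheses of [1, Theorem 4.1] hold. Nevertheless $x_{2j}\to1$, where only $f_1$ is active and $f_1'(1)=1$, so this accumulation point is not a KKT point.

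The proof in [1] uses convergence of $\phi(x_k)$, which fails here. Since $\gamma$ may be arbitrarily small, the example also shows that "$\beta>0$" in Corollary 4.1 cannot be weakened to positive definiteness of each $B_k$.

**Example 5.2** (no accumulation point is a KKT point). Let $m=1$, $\gamma\in(0,\frac12]$ and $\Delta_0\ge1$. Fix an integer $N>\max\{\hat M,1/\gamma\}$. Let $f$ be the Hermite interpolation polynomial for

$$f(j)=-N^2j,\quad f''(j)=1\quad(0\le j\le N),\qquad f'(j)=-1\quad(0\le j<N),\qquad f'(N)=N,$$

plus $\prod_{j=0}^N(x-j)^4$. The added term preserves these data and makes $f$ coercive. Take $x_0=0$ and $B_k=1$, which will be the exact second derivative at every iterate. Assumptions 1–3 hold.

At $x_k=j<N$, we have $\frac23\le\theta_k<1$ and $|\tilde d_k|<1$. By (5.1), $d_k=1$ and $0<Pred_k<\frac12$, while $Ared_k\ge N^2$.

At $x_k=N$, we have $\theta_k<1/N$, so again $|\tilde d_k|<1$. Now $d_k=-N$ and $-N^2/2<Pred_k<0$. Since $N>\hat M$, the point $0$ has left the memory, and $Ared_k\le f(1)-f(0)=-N^2$.

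In both cases $r_k>2$, so the step is accepted and the radius does not decrease. The iterates cycle through $0,1,\dots,N$, and none of these is a KKT point.

Hence the restriction on $\gamma$ in Corollary 4.1 cannot be dropped. The predicted reduction can be negative because the scaled pair $(d_k,z_k)$ need not solve (3.1), although the proof in [1] treats it as a solution.

## 6. Conclusions

The global convergence theorem of [1] fails for two separate reasons. A long uphill step can be accepted against a vanishing predicted reduction, and scaling the step can make the predicted reduction negative. The test $Ared_k\ge\sigma\|d_k\|^2$ removes both defects. With this test, a compact level set and bounded model matrices, one local estimate and one summation show that every accumulation point is a KKT point.
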